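# A short proof of the 5/3-approximation for the connected vertex cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escoffier, Gourvès and Monnot proved that the connected vertex cover problem is 5/3-approximable in every class of connected graphs where a minimum vertex cover can be found in polynomial time. We give a short, self-contained proof based on one potential function and one edge count. It shows more generally that any vertex cover $S$ of a connected graph with at least one edge can be turned, in polynomial time, into a connected vertex cover of size at most $(4|S|+opt-2)/3$, where $opt$ is the optimal size. Bipartite examples show that the analysis is exact.

*Keywords:* Connected vertex cover; Approximation algorithm; Bipartite graphs

## 1. Introduction

In this paper, we look at the cost of making a vertex cover connected. A *vertex cover* of a graph $G=(V,E)$ is a set of vertices that contains an endpoint of every edge. It is *connected* if it induces a connected subgraph. The problem MinVC asks for a smallest vertex cover, and the problem MinCVC asks for a smallest connected vertex cover of a connected graph.

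### 1.1. Related work

MinCVC is NP-hard [5] and has a 2-approximation based on depth-first search [6]. Escoffier, Gourvès and Monnot [4, Theorem 10] lowered the ratio to 5/3 in every class where MinVC is polynomial. This covers bipartite graphs, where they also showed that MinCVC is APX-hard. We know of no other proof of this ratio.

Their algorithm starts from a minimum vertex cover, contracts its components, and repeatedly adds a vertex adjacent to at least three of them. The analysis needs three tools:

- a lemma showing that the cover remains minimum after each contraction [4, Lemma 1];
- a preprocessing that gives every contracted vertex degree at least 2, with an argument from that lemma that the property persists;
- an exact algorithm for the final contracted graph, justified by an exchange argument [4, Lemma 9].

### 1.2. Our contribution

We reprove the 5/3 theorem without these tools; the other results of [4] are not revisited. Instead of comparing the optima of successive contracted graphs, we follow one fixed connected vertex cover through the algorithm. The only preprocessing is to remove vertices of degree 1 from the initial cover, and the minimality of that cover is used only to bound its size. The paper is organized as follows.

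- Section 2 proves two counting lemmas.
- Section 3.1 deduces a bound for an arbitrary initial cover. Hence a $\rho$-approximation for MinVC in a class of connected graphs gives a $(4\rho+1)/3$-approximation for MinCVC in that class. The case $\rho=1$ is the theorem of [4].
- Section 3.2 shows that the bound is attained in bipartite graphs.

The greedy rule, the contracted graph, and the plan of weighing the greedy steps against the remaining components all come from [4]. What is new is the direct count that replaces the three tools above. Charging three units of potential to each added vertex is modelled on the usual proof that a graph with $n$ vertices and $m$ edges has a vertex cover of size at most $(n+m)/3$ (see [3]). Lemma 2 is related to the bound $opt\geqslant 2n-m-1$ of Adak and Nanoti [1] for connected graphs of minimum degree at least 2. No result from these papers is used in the proofs.

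**Notations.** Graphs are simple and undirected, and input graphs are connected and have at least one edge. A *leaf* is a vertex of degree 1, and a *star* is a graph $K_{1,s}$ with $s\geqslant 1$. We write $G[X]$ for the subgraph induced by $X$, and $opt(G)$ for the minimum size of a connected vertex cover of $G$.

## 2. Structural properties

In this section, $G$ is not a star and $C$ is a fixed connected vertex cover of $G$. Then $|C|\geqslant 2$, so every vertex of $C$ has a neighbor in $C$.

A vertex cover $X$ partitions $V$ into *parts*. The *inner* parts are the components of $G[X]$, and the *outer* parts are the single vertices of $V\setminus X$. A part is *black* if it contains a vertex of $C$, and *white* otherwise. We set

$$k(X)=\text{number of inner parts},\qquad q(X)=\text{number of black parts}.$$

Clearly $k(X)\leqslant|X|$ and $q(X)\leqslant|C|$. Our potential is $k(X)+q(X)$. The first lemma says that it drops by at least 3 at each greedy step.

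**Lemma 1.** *Let $X$ be a vertex cover, and let $v\notin X$ be adjacent to at least three components of $G[X]$. Then $k(X\cup\{v\})\leqslant k(X)-2$ and $q(X\cup\{v\})\leqslant q(X)-1$.*

**Proof.** All neighbors of $v$ lie in $X$. Adding $v$ merges $\{v\}$ and the inner parts adjacent to it into one inner part, and changes no other part. This gives the first inequality.

For the second, it suffices that two of the merged parts are black. If $v\in C$, take $\{v\}$ and a part containing a neighbor of $v$ in $C$. If $v\notin C$, all neighbors of $v$ are in $C$, so all the merged inner parts are black. □

The second lemma bounds the potential from below when no greedy step is left.

**Lemma 2.** *Let $X$ be a vertex cover containing no leaf, such that every vertex outside $X$ is adjacent to at most two components of $G[X]$. Then $q(X)\geqslant 2k(X)-1$.*

**Proof.** Write $k=k(X)$ and $q=q(X)$. Let $H$ be the simple graph whose vertices are the parts, two parts being adjacent when an edge of $G$ joins them. Every edge of $H$ joins an inner part to an outer part, and outer parts have degree at most 2.

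Let $w$ be the number of white inner parts. There are $k-w$ black inner parts, hence $q-k+w$ black outer parts. So at most $2(q-k+w)$ edges of $H$ are incident to black outer parts. These edges include two disjoint families.

- *The edges between black parts.* There are at least $q-1$ of them, because $G[C]$ is connected and so the black parts induce a connected subgraph of $H$.
- *The edges at white inner parts.* There are at least $2w$ of them. Indeed, a white inner part contains no edge of $G$, since $C$ is a vertex cover. It is thus a single vertex of $X\setminus C$. This vertex has at least two neighbors, and they all lie in $C\setminus X$.

Therefore $q-1+2w\leqslant 2(q-k+w)$, that is, $q\geqslant 2k-1$. □

## 3. Approximation results

### 3.1. When a vertex cover is given

The algorithm first adds vertices that join three or more components, and then joins the remaining components two at a time.

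---

**Connect** input: a connected graph $G$ with at least one edge, and a vertex cover $S$ of $G$.

0. If $G$ is a star, output a center of $G$ and stop.
1. Obtain $X$ from $S$ by replacing each leaf of $G$ that lies in $S$ by its neighbor.
2. While some $v\notin X$ is adjacent to at least three components of $G[X]$, add $v$ to $X$.
3. While $G[X]$ is disconnected, add to $X$ a vertex adjacent to two of its components.
4. Output $X$.

---

Let us check that the algorithm is well defined. If $G$ is not a star, no two leaves are adjacent. So step 1 yields a vertex cover of size at most $|S|$ that contains no leaf.

The vertex required in step 3 exists by a standard argument (see, e.g., [2]). Take a shortest path between two distinct components of $G[X]$. Its internal vertices lie in the independent set $V\setminus X$, so there is exactly one, and it is adjacent to both components.

Each iteration enlarges $X$ and needs only one computation of components. Thus Connect outputs a connected vertex cover in polynomial time. We denote its size by $apx(G)$.

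**Theorem 3.** *For every connected graph $G$ with at least one edge and every vertex cover $S$ of $G$, Connect satisfies*

$$apx(G)\leqslant\frac{4|S|+opt(G)-2}{3}.$$

**Proof.** For a star, $apx(G)=opt(G)=1\leqslant |S|$ and the bound holds. Otherwise, let $C$ be an optimal connected vertex cover. Let $p$ be the number of iterations of step 2, and let $k$ and $q$ be the values of $k(X)$ and $q(X)$ when that step ends.

The potential is at most $|S|+opt(G)$ after step 1, so Lemma 1 gives

$$k+q\leqslant|S|+opt(G)-3p. \tag{1}$$

Step 2 adds no leaf, so Lemma 2 applies when it ends and gives

$$k+q\geqslant 3k-1. \tag{2}$$

By (1) and (2), $3(p+k)\leqslant|S|+opt(G)+1$. Step 3 adds at most $k-1$ vertices. Hence

$$apx(G)\leqslant|S|+p+k-1\leqslant|S|+\frac{|S|+opt(G)-2}{3}.\qquad\square$$

**Corollary 4.** *Let $\mathcal G$ be a class of connected graphs in which MinVC has a polynomial-time $\rho$-approximation. Then MinCVC has a polynomial-time $(4\rho+1)/3$-approximation in $\mathcal G$. In particular, if MinVC is polynomial in $\mathcal G$, then MinCVC is $5/3$-approximable in $\mathcal G$.*

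**Proof.** A minimum vertex cover has size at most $opt(G)$. So the algorithm for MinVC returns a cover $S$ with $|S|\leqslant\rho\cdot opt(G)$, and Theorem 3 applies. □

The algorithm for MinVC is called once, on $G$ itself, so no closure property of $\mathcal G$ is needed.

### 3.2. Tightness in bipartite graphs

**Proposition 5.** *For every $t\geqslant1$, there is a connected bipartite graph $G$ with a minimum vertex cover $S$ containing no leaf, such that $|S|=opt(G)=3t+1$ and every connected vertex cover containing $S$ has at least $5t+1$ vertices.*

**Proof.** Take $t$ disjoint cycles of length 6, and place the vertices of each cycle alternately in two sets $A$ and $B$. Add a vertex $z$ adjacent to all of $A$, and a leaf attached to $z$. This graph is connected and bipartite, and it has a perfect matching with $3t+1$ edges. Hence $S=B\cup\{z\}$ and $A\cup\{z\}$ are both minimum vertex covers. The second is connected, so $opt(G)=3t+1$.

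A connected set containing $S$ must contain a neighbor of each vertex of $B$. A vertex of $A$ is adjacent to only two of the three vertices of $B$ on its cycle. So the set contains at least two vertices of $A$ from each cycle, and has size at least $5t+1$. □

On these instances, step 1 leaves $S$ unchanged and the bound of Theorem 3 equals $5t+1$. The theorem therefore holds with equality.

## 4. Conclusion and open questions

We derived the 5/3 ratio of [4] from two elementary counts. Since they apply to any initial cover, they also give a ratio below 2 in every class of connected graphs where MinVC is approximable within some $\rho<5/4$. This partly answers question (b) of [4, Section 7], which concerns all $\rho<2$.

We do not improve the ratio 5/3 itself. Proposition 5 shows that an improvement, even in bipartite graphs, cannot come from only adding vertices to an arbitrary minimum vertex cover without leaves. It would be interesting to know whether choosing this cover more carefully, or deleting vertices that have become redundant, gives a smaller ratio.
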